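# Sharp Risk-Aversion Thresholds for Stochastic Traffic Engineering with Correlated Log-Concave Demands

Claude

*Autonomous unpublished manuscript*

Abstract— **We study bandwidth provisioning and routing when the objective is mean revenue minus δ times its standard deviation. Mitra and Wang proved a local concavity property of this objective for independent demands, and later convex reformulations assume independence or positive dependence. We allow correlations of any sign and strength. Suppose that the demand vector is log-concave and that each random demand is provisioned between its p- and (1−p)-quantiles, where 0 < p < 1/2. We find an explicit threshold δ_L(p), independent of the network, such that the objective is concave on this whole region when δ ≤ δ_L(p). For every larger δ, the same class of problems is NP-hard to approximate within some constant factor. We also find the exact threshold for jointly Gaussian demands. A version for arbitrary δ holds when no group of interdependent demands carries too large a share of the risk, and it contains the theorem of Mitra and Wang. The main tool is a sharp, dimension-free bound on the conditional mean of a concave function of a log-concave vector.**

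Keywords- **Traffic Engineering, Correlated Demand, Risk, Log-Concavity, Convex Programming**

## I. Introduction

Off-line traffic engineering commits bandwidth to routes before traffic volumes are known. The revenue from a demand is proportional to the smaller of its volume and its bandwidth, so total revenue is random. Mitra and Wang [11] proposed to maximize the mean of this revenue less δ times its standard deviation, where δ expresses the service provider's aversion to risk.

This objective need not be concave. The main structural result of [11], its Theorem 2, states that for independent demands the Hessian is negative semi-definite wherever all partial derivatives are nonnegative. The set of such points may be non-convex, and further conditions are used there to obtain a convex program.

A general method for decisions truncated by random variables has since been developed. Feng and Shanthikumar [7] take the mean of the truncated quantity as the decision variable, and Chen, Gao and Pang [4] give a related convex transformation. Algorithms that exploit this hidden convexity under independence appear in [5], [6]. Chen and Gao [3] extend the transformation to positively dependent variables and to risk-averse decision makers. Positive dependence plays a similar role in the reinsurance results of Cai and Wei [2]. On the negative side, Ahmed [1] shows that the mean-variance criterion can make simple stochastic programs intractable.

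Network demands need not be positively dependent. Traffic that moves between data centers raises one demand and lowers another. This paper makes no assumption on the sign or strength of dependence. We assume instead that the joint distribution is log-concave. This class includes Gaussian vectors with any covariance matrix, their restrictions to the positive orthant, and uniform distributions on polytopes of traffic matrices.

For provisioning between the p- and (1−p)-quantiles, we determine exactly how much risk aversion the model can bear. Up to a threshold δ_L(p), the objective is concave in the original variables on the entire region (Theorem 2). Above it, the problem is NP-hard (Theorem 4). The threshold tends to 1/√3 as p → 1/2, and it decays only like 1/ln(1/p) as p → 0.

Theorem 3 treats arbitrary δ. It asks that the threshold be respected by δ times the relative standard deviation of each dependent group. It also allows, alongside these groups, independent or positively dependent demands with general distributions. Theorem 2 of [11] is a special case.

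These results rest on Theorem 1, which gives the best bound on how far expected revenue can rise when a single demand is observed. Paouris and Valettas [12] proved one-sided deviation bounds in terms of the variance for convex functions of log-concave vectors. We need a bound conditional on a hyperplane, with its exact constant. Our proof borrows from the localization method of Lovász and Simonovits [9] the idea of cutting a measure into balanced convex pieces.

Section II states the model. Section III proves the bound on conditional revenue. Section IV derives the concavity and hardness results. Section V treats Gaussian demands, Section VI evaluates the thresholds, and Section VII concludes.

## II. Model

### A. Formulation

We use the model of [11] without its independence assumption. Demand $v\in\mathcal V$ has unit price $\pi_v>0$, a given set $\mathcal R(v)$ of admissible routes, and a random volume $T_v$ of finite variance. Its distribution function is $F_v$, and $\bar F_v=1-F_v$. We write $s(\cdot)$ for standard deviation, $x_\pm=\max(\pm x,0)$, and $E[Y;\mathcal E]=E[Y\mathbf 1_{\mathcal E}]$.

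For a vector $d$ of provisioned bandwidths and $\delta\ge0$, let

$$W(d)=\sum_v\pi_v\min(T_v,d_v),\qquad S(d)=s(W(d)),\qquad \Theta(d)=EW(d)-\delta S(d).\tag{1}$$

The problem is to maximize $\Theta$ subject to

$$\sum_{r\in\mathcal R(v)}\xi_r=d_v,\qquad \sum_{r:\,l\in r}\xi_r\le C_l,\qquad d_v\ge\underline d_v,\qquad \xi_r\ge0.\tag{2}$$

Here $\xi_r$ is the bandwidth on route $r$, $C_l$ is the capacity of link $l$, and $\underline d_v\ge 0$ is a required minimum. The mean carried traffic is $m_v(x)=E\min(T_v,x)$.

### B. Demand Distributions and Provisioning Windows

A random vector is *log-concave* if it has a log-concave density on the affine hull of its support. We use Prékopa's theorem [14]: integrating a log-concave function over some of its variables gives a log-concave function of the others.

For a nonconstant log-concave $T_v$ and $0<p\le1/2$, define the *window*

$$I_v(p)=\{x:\ p\le F_v(x)\le1-p\}.$$

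For a guaranteed demand, meaning a constant $T_v$, put $I_v(p)=\mathbb R$. The restriction $d_v\in I_v(p)$ is linear. Section IV-B gives a condition under which every optimum satisfies it automatically.

## III. Revenue Conditioned on One Demand

### A. The Threshold

Let $X$ have finite variance and a positive density on an open interval containing $t$. Put

$$A(X,t)=\frac{(E(X-t)_+)^2}{E(X-t)_+^2}+\frac{(E(X-t)_-)^2}{E(X-t)_-^2}.\tag{3}$$

The Cauchy–Schwarz inequality gives $0<A(X,t)<1$.

The extremal distributions will be truncated exponentials. With $\zeta$ uniform on $[0,1]$, define

$$\alpha(z)=\frac{(E\ln(1+z\zeta))^2}{E\ln^2(1+z\zeta)}\quad(z\ge-1,\ z\ne0),\qquad \alpha(0)=\frac34 .$$

This function is continuous and takes values in $(0,1)$.

Suppose that $X$ has density $g_0e^{\beta x}$ on an interval around $0$. Let $q=\Pr(X>0)$ and $c=\beta/g_0$. Given $X>0$, the variable $\beta X$ is distributed as $\ln(1+cq\zeta)$. Given $X<0$, it is distributed as $\ln(1-c(1-q)\zeta)$. Hence

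$$A(X,0)=q\,\alpha(cq)+(1-q)\,\alpha(-c(1-q)),\qquad -\frac1q\le c\le\frac1{1-q}.\tag{4}$$

The formula also holds for $\beta=0$. Every $c$ in the stated range occurs, and $X$ is bounded when $c$ is in its interior.

Let $a_L(p)<1$ be the maximum of (4) over these $c$ and over $p\le q\le1-p$. The threshold is

$$\delta_L(p)=\sqrt{1/a_L(p)-1}.\tag{5}$$

### B. Two Lemmas

The first lemma is a one-dimensional least-squares bound.

**Lemma 1** Let $\nu$ be a finite measure with positive density on $(0,R)$, where $R\le\infty$, and with finite second moment. If $w(x)/x$ is nondecreasing on $(0,R)$, then

$$\int(1-w)^2d\nu\ \ge\ \int d\nu-\frac{(\int x\,d\nu)^2}{\int x^2d\nu}.$$

*Proof:* We may assume that the left side is finite. Let $x_0=\int x^2d\nu/\int x\,d\nu\in(0,R)$ and $e(x)=1-x/x_0$. Then $\int xe\,d\nu=0$, and so $\int e^2d\nu=\int e\,d\nu$.

The product of $e(x)$ and $w(x)-xw(x_0)/x_0$ is nowhere positive. Thus $\int ew\,d\nu\le0$, and

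$$\int(1-w)^2d\nu\ge2\int e(1-w)\,d\nu-\int e^2d\nu\ge\int e\,d\nu .$$

The last integral is the claimed bound. □

The second lemma concerns a concave function in the plane that is bounded below on an entire slice.

**Lemma 2** Let $P$ be an open convex set in the $(t,u)$-plane, with the measure $d\nu=e^u\,dt\,du$. Suppose that $\nu$ has finite positive mass and a finite marginal density in $t$, and that $\nu\{t>0\}/\nu(P)\in[p,1-p]$. Let $y$ be concave on $P$, with $y_+\ge c\ge0$ on $P\cap\{t=0\}$. Then

$$\int y^2d\nu\ge(1-a_L(p))\,c^2\,\nu(P).$$

*Proof:* The case $c=0$ is trivial, so we may take $c=1$. The marginal density $g$ is log-concave and positive near $0$. Multiply $\nu$ by a constant so that $g(0)=1$, and choose $\beta$ with $g(t)\le e^{\beta t}$ for all $t$. We shall rearrange $y$ onto an interval carrying the density $e^{\beta x}$.

Let $\Gamma(t,\lambda)$ be the marginal density of the restriction of $\nu$ to $\{y\ge\lambda\}$. By Prékopa's theorem it is jointly log-concave. Also $\Gamma(t,\lambda)\le e^{\beta t}$, and $\Gamma(0,\lambda)=1$ for $\lambda\le1$.

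Put $\Lambda(x)=\int_0^xe^{\beta z}dz$ for $0\le x\le\infty$. Define $R$ and $\rho(\sigma)$, for $\sigma>0$, by

$$\Lambda(R)=\nu\{t>0\},\qquad \Lambda(\rho(\sigma))=\int_0^\infty\Gamma(t,1-\sigma)\,dt=\nu\{t>0,\ (1-y)_+\le\sigma\}.$$

The function $\rho$ is nondecreasing and right-continuous, and it tends to $R$. We claim that

$$\rho(\theta\sigma)\ge\theta\rho(\sigma)\qquad(0<\theta<1).\tag{6}$$

Fix $\sigma$, write $\Gamma(t)=\Gamma(t,1-\sigma)$, and define $\tau(t)\le t$ by $\Lambda(\tau(t))=\int_0^t\Gamma$. The function $e^{-\beta t}\Gamma(t)$ is log-concave with a maximum at $0$, so it is nonincreasing for $t\ge0$. This gives $d\Gamma\le\beta\Gamma\,dt$ as measures, and therefore

$$\Gamma(t)\le1+\beta\int_0^t\Gamma=e^{\beta\tau(t)}.$$

Consequently $\tau'=\Gamma e^{-\beta\tau}\in[0,1]$ almost everywhere. Log-concavity between the points $(0,1)$ and $(t,1-\sigma)$ now yields

$$\Gamma(\theta t,1-\theta\sigma)\ge\Gamma(t)^\theta=(\tau')^\theta e^{\theta\beta\tau}\ge\tau'e^{\theta\beta\tau}.$$

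Integrating against $\theta\,dt$ gives $\Lambda(\rho(\theta\sigma))\ge\Lambda(\theta\rho(\sigma))$. This proves (6).

For $0<x<R$ let $w(x)=\inf\{\sigma>0:\rho(\sigma)\ge x\}$. For $\sigma>0$, we have $w(x)\le\sigma$ exactly when $x\le\rho(\sigma)$. So $w$ has the same distribution under $e^{\beta x}dx$ on $(0,R)$ as $(1-y)_+$ has under $\nu$ on $\{t>0\}$. Since $y^2\ge(1-(1-y)_+)^2$,

$$\int_{t>0}y^2d\nu\ge\int_0^R(1-w(x))^2e^{\beta x}dx.$$

By (6), $w(\theta x)\le\theta w(x)$, so Lemma 1 applies to the right side.

Repeat the argument for $t<0$, with $-\beta$ in place of $\beta$, to obtain a length $L$ in place of $R$. Let $X$ have density $e^{\beta x}/\nu(P)$ on $(-L,R)$. Adding the two bounds from Lemma 1 gives

$$\int y^2d\nu\ge(1-A(X,0))\,\nu(P).$$

As $\Pr(X>0)\in[p,1-p]$, we have $A(X,0)\le a_L(p)$. □

### C. The Bound on the Conditional Mean

Conditional expectations below are those defined by the density.

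**Theorem 1** Let $T$ be a log-concave vector in $\mathbb R^n$ with $T_1$ nonconstant. Let $y:\mathbb R^n\to\mathbb R$ be concave, with $Ey(T)^2<\infty$. For $0<p\le1/2$ and $t\in I_1(p)$,

$$E[y(T)\mid T_1=t]-Ey(T)\ \le\ \frac{s(y(T))}{\delta_L(p)}.\tag{7}$$

*Proof:* Translate so that $t=0$. Put $q=\Pr(T_1>0)$ and $b=1-a_L(p)$. We first prove that

$$Ey(T)^2\ \ge\ b\,E[y(T)_+^2\mid T_1=0].\tag{8}$$

*a) Reduction to the plane.* Let $f$ be the density of $T_1$, and let $J$ be the interior of its support. For $t\in J$ set

$$G(t,\lambda)=f(t)\Pr(y(T)\ge\lambda\mid T_1=t).$$

Take coordinates on the affine hull of the support, with $T_1$ first. Then $G$ is a marginal of the density of $T$ multiplied by the indicator of the convex set $\{(x,\lambda):y(x)\ge\lambda\}$. Hence $G$ is log-concave.

On the convex set $D=\{(t,u):t\in J,\ u<\ln f(t)\}$ define

$$\hat y(t,u)=\max\{\lambda:G(t,\lambda)\ge e^u\}.$$

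The maximum exists because $G(t,\cdot)$ is left-continuous and decreases from $f(t)$ to $0$. We have $\hat y(t,u)\ge\lambda$ exactly when $\ln G(t,\lambda)\ge u$. Thus $\hat y$ is concave, and it is nonincreasing in $u$.

Under the density $e^u$ on $D$, the variable $t$ has density $f$, and the conditional law of $\hat y$ given $t$ is that of $y(T)$ given $T_1=t$. It therefore suffices to prove (8) for $\hat y$.

*b) Balanced convex pieces.* Fix $\eta>0$ and an integer $N$, and let $u_k=\ln f(0)-k\eta$. We construct log-concave functions $f=f_0\ge f_1\ge\dots\ge f_N$, positive on $J$. They will satisfy

$$f_k(0)=e^{u_k},\qquad \int_{t>0}f_k=q\kappa_k,\qquad \kappa_k\ge e^{-k\eta},\quad\text{where }\kappa_k=\int f_k.\tag{9}$$

Given $f_k$, consider $\min(f_k(t),e^{u_{k+1}+\gamma t})$. Let $r_+(\gamma)$ and $r_-(\gamma)$ be the fractions of the mass of $f_k$ that it retains on $t>0$ and on $t<0$. As $\gamma$ runs over $\mathbb R$, the function $r_+$ increases continuously from $0$ to $1$, and $r_-$ decreases continuously from $1$ to $0$. Choose $\gamma_k$ at which they agree, and let $f_{k+1}$ be the corresponding minimum.

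Let $\beta$ be a supergradient of $\ln f_k$ at $0$. Then $e^{u_{k+1}+\beta t}\ge e^{-\eta}f_k(t)$, so $r_+(\beta)$ and $r_-(\beta)$ are both at least $e^{-\eta}$. One of the two does not decrease on passing from $\beta$ to $\gamma_k$. Their common value at $\gamma_k$ is thus at least $e^{-\eta}$. This proves (9) for $k+1$.

Up to a null set, $D$ is the disjoint union of the open convex sets

$$P_k=\{t\in J,\ u_{k+1}+\gamma_kt<u<\ln f_k(t)\}\quad(k<N),\qquad P_N=\{t\in J,\ u<\ln f_N(t)\}.$$

Each has positive mass, of which the fraction $q$ lies in $t>0$.

*c) Summation.* Let $c_k=\inf_{u<u_k}\hat y(0,u)_+$. This sequence is nondecreasing, and $\hat y_+\ge c_k$ on $P_k\cap\{t=0\}$. Lemma 2, summation by parts and (9) give

$$\begin{aligned}
\frac1b\,Ey(T)^2&\ge\sum_{k<N}(\kappa_k-\kappa_{k+1})c_k^2+\kappa_Nc_N^2\\
&=c_0^2+\sum_{k=1}^N\kappa_k(c_k^2-c_{k-1}^2)\\
&\ge\sum_{k<N}(e^{-k\eta}-e^{-(k+1)\eta})c_k^2 .
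\end{aligned}$$

The last expression is a lower Riemann–Stieltjes sum for $\int_{u_N}^{u_0}\hat y(0,u)_+^2e^{u-u_0}du$, and $\hat y(0,u)_+^2$ is bounded and monotone on this range. Let $\eta\to0$ with $N\eta$ fixed, and then let $N\eta\to\infty$. We obtain (8).

*d) Normalization.* If $s(y(T))=0$, then (7) is trivial. Otherwise normalize $y(T)$ to have mean $0$ and variance $1$. Suppose that $K=E[y(T)\mid T_1=0]>0$; it is finite by (8). Apply (8) and Jensen's inequality to $y+1/K$:

$$1+K^{-2}\ge b\,(K+K^{-1})^2.$$

This says that $K^2\le1/b-1=\delta_L(p)^{-2}$. □

The constant in (7) is best possible. For $X$ as in (3), with $t=0$, let

$$Y=-a_+X_+-a_-X_-,\qquad a_\pm=\frac{EX_\pm}{EX_\pm^2}.\tag{10}$$

This is a concave function of $X$. Writing $A=A(X,0)$, we have $EY=-A$ and $EY^2=A$. So at $X=0$ it exceeds its mean by $\sqrt{A/(1-A)}$ standard deviations. A maximizer of (4) gives equality in (7).

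## IV. Analysis of the Optimization Model

### A. Concavity of the Objective Function

We use the standard dual representation of the standard deviation; see, for example, [15]. Fix $d$, and put

$$Z=1-\delta\,\frac{W(d)-EW(d)}{S(d)},\qquad \varphi_v(x)=E[Z\min(T_v,x)],$$

with $Z=1$ if $S(d)=0$. The weight $Z$ can be negative. This reflects the familiar failure of monotonicity of variance-based criteria [10]. We shall need only its conditional means to be nonnegative.

**Lemma 3** For every $d'$,

$$\Theta(d')\le\sum_v\pi_v\varphi_v(d'_v),\quad\text{with equality at }d'=d.\tag{11}$$

Each $\varphi_v$ is Lipschitz, with right derivative $\varphi_v'(x)=E[Z;T_v>x]$. If $T_v$ has a density and $E[Z\mid T_v=t]\ge0$ on an interval, then $\varphi_v$ is concave on that interval.

*Proof:* If $S(d)>0$, the right side of (11) equals $EW(d')-\delta\,\mathrm{Cov}(W(d'),W(d))/S(d)$, and the Cauchy–Schwarz inequality applies. If $S(d)=0$, it equals $EW(d')$.

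By Fubini's theorem, $\varphi_v(x')-\varphi_v(x)=\int_x^{x'}E[Z;T_v>t]\,dt$. The integrand is bounded and right-continuous. Under the last hypothesis it is nonincreasing on the interval. □

Suppose that, at each point of a convex set, a function has a concave majorant that equals it at that point. Then it is the pointwise minimum of these majorants, and so it is concave. This observation gives our main result.

**Theorem 2** Let the demand vector $T$ be log-concave, and let $\delta\le\delta_L(p)$. Then $\Theta$ is concave on $\prod_vI_v(p)$.

*Proof:* Fix $d$ in this box. Revenue $W(d)$ is a concave function of $T$. For nonconstant $T_v$ and $t\in I_v(p)$, Theorem 1 gives

$$E[Z\mid T_v=t]\ge1-\delta/\delta_L(p)\ge0.$$

So $\varphi_v$ is concave on $I_v(p)$. For constant $T_v$, the function $\varphi_v(x)=\min(T_v,x)$ is also concave. Thus (11) is a concave majorant that equals $\Theta$ at $d$. □

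We next allow arbitrary $\delta$ and more general demands. Suppose that $\mathcal V$ is partitioned into two sets.

1. For $v\in\mathcal V_0$, the function $t\mapsto E[\min(T_w,x)\mid T_v=t]$ has a nondecreasing version for every $w$ and $x$. This holds if $T_v$ is independent of each other demand, or if each other demand is stochastically increasing in $T_v$. No shape is assumed for $F_v$.
2. For $v\in\mathcal V_1$, the volume $T_v$ is nonconstant. There is a set $N(v)\ni v$ such that $(T_w)_{w\in N(v)}$ is log-concave and $T_v$ is independent of each $T_w$ with $w\notin N(v)$.

For $v\in\mathcal V_1$, let $W_v(d)$ be the revenue from $N(v)$, and let $S_v(d)=s(W_v(d))$. Let $\mathcal B$ be the set of $d\ge\underline d$ with $d_v\in I_v(p)$ for all $v\in\mathcal V_1$. The bound on $\delta$ is replaced by

$$\delta\,S_v(d)\le\delta_L(p)\,S(d)\qquad(v\in\mathcal V_1).\tag{12}$$

When $S(d)>0$, the right partial derivative of $\Theta$ in $d_v$ is $g_v=\pi_vE[Z;T_v>d_v]$.

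**Theorem 3** Assume the partition above, and let $\delta\ge0$.

a) Let $d\in\mathcal B$ satisfy $S(d)>0$ and (12). Suppose that $\bar F_v(d_v)>0$ and $g_v\ge0$ for all $v\in\mathcal V_0$. Then

$$\Theta(d')\le\Theta(d)+\sum_vg_v(d'_v-d_v)\qquad\text{for all }d'\in\mathcal B.\tag{13}$$

b) Suppose that (12) holds throughout $\mathcal B$. Then, on $\mathcal B$, $\Theta$ is a concave function of the variables $m_v(d_v)$ for $v\in\mathcal V_0$ and $d_v$ for $v\in\mathcal V_1$. The model restricted to $\mathcal B$ is equivalent to a convex program.

*Proof:* Fix $d\in\mathcal B$ satisfying (12). For $v\in\mathcal V_1$ and $t\in I_v(p)$, independence and Theorem 1 give

$$E[W\mid T_v=t]-EW=E[W_v\mid T_v=t]-EW_v\le S_v/\delta_L(p).$$

By (12) and Lemma 3, $\varphi_v$ is concave on $I_v(p)$.

For $v\in\mathcal V_0$, the function $E[Z\mid T_v=t]$ is nonincreasing. Hence $\psi_v(x)=E[Z\mid T_v>x]$ is nonincreasing on the set where $\bar F_v(x)>0$. On this set $\varphi_v'=\bar F_v\psi_v$, and elsewhere $\varphi_v'=0$.

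a) For $v\in\mathcal V_0$ we have $\psi_v(d_v)\ge0$. It follows that $\varphi_v'(x)\ge\varphi_v'(d_v)$ for $x<d_v$, and that $\varphi_v'(x)\le\varphi_v'(d_v)$ for $x>d_v$. For demands of both kinds, therefore, $\varphi_v$ lies below its tangent at $d_v$ on the relevant range. Substituting in (11) gives (13).

b) Let $v\in\mathcal V_0$. The function $m_v$ has right derivative $\bar F_v$. It increases strictly up to the top of the support, beyond which $\min(T_v,x)$ does not change. So $\Theta$ and $\varphi_v$ depend on this coordinate only through $m_v$. The slope of $\varphi_v$ with respect to $m_v$ is $\psi_v$, which is nonincreasing. Thus (11) is a concave majorant in the new variables, which range over a product of intervals. Since $d$ was arbitrary, $\Theta$ is concave in these variables.

To obtain the convex program, replace $m_v(d_v)$ in the objective by a variable $y_v$ for each $v\in\mathcal V_0$. Impose

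$$m_v(\underline d_v)\le y_v\le m_v(d_v).$$

These constraints are convex because $m_v$ is concave. In any feasible solution, we can lower $d_v$ and its route bandwidths until $m_v(d_v)=y_v$, while preserving (2). The two problems are therefore equivalent. □

### B. Discussion

**Relation to earlier results.** For independent demands, take $\mathcal V_1=\emptyset$. There is then no window, and (12) is empty. The derivative becomes

$$g_v=\pi_v\bar F_v(d_v)\Big[1-\delta\,\frac{\pi_v(d_v-m_v(d_v))}{S(d)}\Big].$$

The condition $g_v\ge0$ is the hypothesis of Theorem 2 in [11]. The global inequality (13) implies its conclusion, that the Hessian is negative semi-definite. A coordinate with $\bar F_v(d_v)=0$ contributes a zero row to the Hessian and can be held fixed in the proof.

The change of variables used for $\mathcal V_0$ is the known one [7], and its scope under positive dependence parallels [2], [3]. What is new in Theorem 3 is the treatment of $\mathcal V_1$.

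**Large networks.** Suppose that the demands form mutually independent clusters, each log-concave with arbitrary internal correlation. Suppose also that, throughout $\mathcal B$, the revenue variance outside any cluster is at least $k$ times the variance inside it. Then (12) holds for

$$\delta\le\delta_L(p)\sqrt{1+k}.$$

This extends to correlated clusters the observation in [11, Section IV-B] that more risk aversion can be accommodated when no demand dominates the variance.

**Optimality conditions.** Under Theorem 2, the model with window constraints is a concave maximization over a polytope. Its first-order conditions are sufficient for global optimality. Evaluating $\Theta$ and its gradient requires only the distributions of pairs of demands.

**When the window is automatic.** As in the examples of [11], suppose that each random demand $v$ has a guaranteed counterpart. The counterpart has the same admissible routes, price $\omega\pi_v$, and volume exceeding total capacity. Assume that $\underline d_v\in I_v(p)$ and

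$$p+\delta\sqrt p<\omega.\tag{14}$$

If $d_v$ exceeds the top of its window by $\varepsilon>0$, transfer this excess to the counterpart. The revenue removed lies in $[0,\pi_v\varepsilon]$ and is nonzero with probability at most $p$. Its removal lowers $\Theta$ by at most $\pi_v\varepsilon(p+\delta\sqrt p)$, while the counterpart adds $\omega\pi_v\varepsilon$. Hence every optimum of the original model lies in the windows.

### C. Hardness Above the Threshold

We use the following theorem of Petrank [13], which strengthens a result of Kann [8]. There are constants $B$ and $\varepsilon_0>0$ such that, given $n\le Bk$ triples on $3k$ elements, it is NP-hard to distinguish two cases:

- There are $k$ disjoint triples.
- Every family of disjoint triples has at most $(1-\varepsilon_0)k$ members.

**Theorem 4** Fix $0<p<1/2$ and $\delta>\delta_L(p)$. There is a log-concave vector of three demands, with suitable prices, for which $\Theta$ is not concave on $\prod_vI_v(p)$. Moreover, for some $\varepsilon>0$, it is NP-hard to approximate the optimum of (1)–(2) within a factor $1-\varepsilon$. This holds even when $T$ is log-concave and every feasible $d$ lies in $\prod_vI_v(p)$.

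*Proof:* Two heavily priced demands will produce the revenue (10). This makes the return from every other demand strictly convex over a short range.

*a) Constants.* By (4), (5) and continuity, there is a bounded truncated exponential $X$, with density $f$, such that

$$p<\Pr(X>0)<1-p,\qquad \delta^2>1/A(X,0)-1.\tag{15}$$

Take $Y=Y(X)$ from (10), and put

$$z(x)=1-\delta\,\frac{Y(x)-EY}{s(Y)},\qquad \varphi(x)=E[z(X)\min(X,x)].$$

By (15), $z(0)<0$. This remains true after perturbing $a_\pm$ to positive rationals.

Since $Ez(X)=1$, we may assume that $\varphi'(0)=E[z(X);X>0]\ge1/2$, replacing $X$ by $-X$ if necessary. Also $\varphi''=-zf$ is continuous and positive near $0$. Choose a rational $\eta>0$ such that, for all $x\in[0,\eta]$, both derivatives are positive and $p<\Pr(X>x)<1-p$.

Put $\Delta=\varphi(\eta)-\varphi(0)>0$ and $h(x)=(\varphi(\eta x)-\varphi(0))/\Delta$. Then $h(0)=0$ and $h(1)=1$. Strong convexity gives a constant $c\in(0,1]$ with

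$$h(x)\le x-c\,x(1-x)\qquad(0\le x\le1).\tag{16}$$

Finally, fix a large rational $\mu$. All these choices depend only on $p$ and $\delta$.

*b) The network.* Create two demands with volumes $\mu+X$ and $\mu-X$, and with prices $Ma_-$ and $Ma_+$ respectively. The integer $M$ is chosen below. Each has a private link of capacity $\mu$ and has minimum bandwidth $\mu$. Together they earn $M\mu(a_++a_-)+MY$.

For each element $e$, create a link of capacity $\mu n_e+\eta$, where $n_e$ is the number of triples containing $e$. For each triple $i$, create a demand with volume $\mu+X$, price $1$ and minimum bandwidth $\mu$. Its only admissible route traverses its three element links, joined by private links of capacity $\mu+\eta$.

Writing $d_i=\mu+\eta x_i$, the constraints become

$$x_i\ge0,\qquad\sum_{i\ni e}x_i\le1\quad\text{for every element }e.\tag{17}$$

The demand vector is an affine image of $X$, so it is log-concave. Every feasible $d$ lies in the windows.

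*c) The objective.* Let $Q=\sum_i\min(X,\eta x_i)$, so that $s(Q)\le n\,s(X)$. The Cauchy–Schwarz inequality and concavity of the square root give

$$0\le s(MY+Q)-Ms(Y)-\frac{\mathrm{Cov}(Y,Q)}{s(Y)}\le\frac{s(Q)^2}{2Ms(Y)}.$$

It follows that

$$\Theta=\Theta_0+\Delta\sum_ih(x_i)-\mathrm{err},\qquad0\le\mathrm{err}\le\frac{\delta n^2s(X)^2}{2Ms(Y)},\tag{18}$$

where

$$\Theta_0=M[\mu(a_++a_-)+EY-\delta s(Y)]+n[\mu+\varphi(0)].$$

We take $\mu$ large enough that both brackets are positive and all volumes are nonnegative. With $n=1$ and $M$ large, (16) and (18) show that $\Theta$ is not concave. This proves the first assertion.

*d) The gap.* If there are $k$ disjoint triples, their indicator vector gives $\sum_ih(x_i)=k$.

Suppose instead that every disjoint family has at most $(1-\varepsilon_0)k$ members. For a feasible $x$, let $R=\sum_ix_i(1-x_i)$. Summing (17) gives $\sum_ix_i\le k$. The triples with $x_i>1/2$ are disjoint, and the others satisfy $x_i\le2x_i(1-x_i)$. Hence also $\sum_ix_i\le(1-\varepsilon_0)k+2R$.

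Combine these two bounds with weights $1-c/2$ and $c/2$. By (16),

$$\sum_ih(x_i)\le\sum_ix_i-cR\le k-c\varepsilon_0k/2.$$

Take $M=Ck$, with the constant integer $C$ so large that $\mathrm{err}\le\Delta c\varepsilon_0k/4$. The optimum is then at least $\Theta_0+\Delta k(1-c\varepsilon_0/4)$ in the first case. It is at most $\Theta_0+\Delta k(1-c\varepsilon_0/2)$ in the second. Since $0<\Theta_0=O(k)$, this is a constant relative gap. □

Perfect correlation is not essential here. Add to each volume an independent variable uniform on $[-\sigma,\sigma]$. The demand vector then has a log-concave density in full dimension, and $\Theta$ changes by at most $(1+\delta)\sigma\sum_v\pi_v=O(\sigma k)$. For a small constant $\sigma$, both the window conditions and the gap persist.

## V. A Special Case: Jointly Gaussian Demands

Aggregated traffic is often modeled as Gaussian. Gaussian vectors restricted to the positive orthant are covered by the preceding results. For untruncated Gaussian vectors the threshold can be determined separately; definition (1) applies unchanged to real-valued volumes.

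Let $X$ be standard normal, with distribution function $\Phi$. Define

$$a_G(p)=\max_{p\le\Phi(t)\le1-p}A(X,t),\qquad \delta_G(p)=\sqrt{1/a_G(p)-1}.\tag{19}$$

**Theorem 5** Theorems 1–4 remain true when "log-concave" is replaced by "jointly Gaussian, with arbitrary covariance matrix" and $\delta_L$ is replaced by $\delta_G$.

*Proof:* Write $T=aT_1+T'$, where $a$ is a constant vector and $T'$ is independent of $T_1$. For concave $y$, the function

$$\bar y(t)=E[y(T)\mid T_1=t]=Ey(at+T')$$

is concave. If $\bar y(t)>0$, the two functions $w_\pm(x)=1-\bar y(t\pm x)/\bar y(t)$ are convex and vanish at $0$, so Lemma 1 applies to both. Together with Jensen's inequality, this gives

$$Ey(T)^2\ge E\bar y(T_1)^2\ge(1-A(T_1,t))\,\bar y(t)_+^2\ge(1-a_G(p))\,\bar y(t)_+^2$$

for $t\in I_1(p)$. Step d) of Theorem 1 now yields (7) with $\delta_G$.

The proofs of Theorems 2 and 3 use the threshold only through (7). In the proof of Theorem 4, take $X$ to be a shifted standard normal satisfying (15). The resulting demand vector is Gaussian. Boundedness of $X$ was used only to make the volumes nonnegative. □

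## VI. Values of the Thresholds

Both thresholds are continuous and nondecreasing in $p$. Their behavior at the ends of the range is as follows.

**Proposition 1** We have $\delta_L(1/2)=1/\sqrt3$ and $\delta_G(1/2)=\sqrt{\pi/2-1}$. As $p\to0$,

$$\delta_L(p)\sim\frac1{\ln(1/p)},\qquad\delta_G(p)\sim\frac1{\sqrt{2\ln(1/p)}}.$$

*Proof:* For standard normal $X$, (3) gives $A(X,0)=2/\pi$, and $1-A(X,t)\sim t^{-2}$ as $|t|\to\infty$. Since $\Phi^{-1}(1-p)\sim\sqrt{2\ln(1/p)}$, the Gaussian statements follow.

By (4), $a_L(1/2)$ is the maximum of $(\alpha(z)+\alpha(-z))/2$ over $|z|\le1$. For $0<|z|<1$, let

$$H(x)=(1+zx)(1-x)\big[3x-1+\tfrac32zx(1-2x)\big].$$

Then $H(0)=-1$, $H(1)=0$ and $\int_0^1H(x)/(1+zx)\,dx=0$. Thus $\int_0^1H'=1$, and integration by parts gives $\int_0^1H'(x)\ln(1+zx)\,dx=0$. By the Cauchy–Schwarz inequality,

$$1-\alpha(z)=\min_\lambda\int_0^1(1-\lambda\ln(1+zx))^2dx\ge\frac1{P(z)},$$

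where

$$P(z)=\int_0^1(H')^2dx=4+z-\tfrac{13}{60}z^2-\tfrac1{20}z^3+\tfrac6{35}z^4 .$$

Since $P(z)+P(-z)\le8$, we have $1/P(z)+1/P(-z)\ge1/2$. Hence $\alpha(z)+\alpha(-z)\le3/2$. This extends to $|z|\le 1$ by continuity, with equality at $z=0$. So $a_L(1/2)=3/4$.

For the limit, put $\ell=\ln(1+z)$. Direct integration gives

$$\frac1{\alpha(z)}-1=\frac{z^2-(1+z)\ell^2}{((1+z)\ell-z)^2}\sim\frac1{\ln^2z}\qquad(z\to\infty).$$

All arguments of $\alpha$ in the definition of $a_L(p)$ lie in $[-1,1/p]$. Therefore $1-a_L(p)\ge(1+o(1))/\ln^2(1/p)$. The choice $q=1-p$, $c=1/p$ in (4) gives the matching upper bound. □

Table I lists approximate values of (5) and (19). No proof depends on them.

TABLE I. APPROXIMATE THRESHOLDS FOR ARBITRARY CORRELATION

| Window (percentiles) | Log-concave, $\delta_L$ | Gaussian, $\delta_G$ |
|---|---|---|
| 50 (limit) | 0.58 | 0.76 |
| 25–75 | 0.53 | 0.70 |
| 10–90 | 0.43 | 0.60 |
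| 5–95 | 0.36 | 0.53 |
| 1–99 | 0.25 | 0.42 |

As an illustration, take jointly Gaussian demands with minimum bandwidths equal to their means. Let guaranteed demands have price ratio $\omega=0.2$, one of the values used in [11]. For $\delta\le0.5$, condition (14) holds with $p=0.05$, and the table places $\delta$ below $\delta_G(0.05)$. Concave maximization over the windows then finds the global optimum of the original model, for every topology and covariance matrix.

## VII. Conclusion

For log-concave demands provisioned within symmetric quantile windows, one explicit level of risk aversion separates guaranteed concavity from NP-hardness. The same is true of Gaussian demands, with their own threshold. Neither threshold depends on the size of the network or on the correlations. Greater risk aversion is admissible when each dependent group carries a small enough share of the risk, and this general statement contains the concavity theorem of Mitra and Wang.

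The hardness construction uses demands provisioned at complementary quantiles. Our sufficient conditions apply to any subinterval of a symmetric window, but we have not determined the exact threshold when every demand must be provisioned above its median.
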